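# Adjoints of Strongly Regular Generalized Equations and Their Solution by the Moreau-Yosida Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a lower semicontinuous proper convex function on a finite dimensional space and let $M$ be a linear mapping. We show that the generalized equation $q\in Mx+\partial f(x)$ is strongly regular at a point of the graph of $\partial f$ if and only if the equation with $M^*$ in place of $M$ is, and that the two Lipschitz moduli coincide. We deduce that, for continuously differentiable data, strong regularity is equivalent to a Polyak-Łojasiewicz inequality for the D-gap function that is locally uniform in $q$. We prove that if $(M+\partial f)^{-1}$ is single valued and $\kappa$-Lipschitz on the whole space, then a gradient method reduces the residual by a factor $\varepsilon$ in $O((1+\kappa\|M\|)^2\log(2/\varepsilon))$ steps. This holds from any starting point, in any dimension and without monotonicity. A semilocal version holds for nonlinear data with a Lipschitz derivative.

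**Keywords:** Strong Regularity, Generalized Equations, Moreau-Yosida Regularization, D-gap Function, Complexity

## 1 Introduction

This paper asks whether a generalized equation with a Lipschitz stable solution can always be solved efficiently. Let $X$ be a finite dimensional vector space with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $F:X\to X$ be continuously differentiable, with derivative $JF(x)$ and adjoint $JF(x)^*$. Let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, proper and convex. Given $q\in X$, we seek $x\in X$ such that

$$q\in F(x)+\partial f(x).\tag{1.1}$$

Variational inequalities over closed convex sets have this form. So does the system

$$F_0(x)+JG(x)^*\lambda=a,\qquad \lambda\in N_K(G(x)+b),\tag{1.2}$$

where $N_K$ is the normal cone mapping of a closed convex set $K$.

For $c>0$, the Moreau-Yosida regularization of $f$ is

$$\hat f_c(u):=\min_{y\in X}\Big\{f(y)+\frac c2\|u-y\|^2\Big\}.$$

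We denote the minimizer by $P_c(u)$ and write $P:=P_1$. The function $\hat f_c$ is convex, and its gradient $c(u-P_c(u))$ is $c$-Lipschitz and belongs to $\partial f(P_c(u))$. Problem (1.1) is equivalent to

$$H(x,q):=x-P(x+q-F(x))=0.\tag{1.3}$$

Following Robinson [23], a solution is called strongly regular if the equation obtained by linearizing $F$ there has a locally unique solution that is Lipschitz in $q$. Meng, Sun and Zhao [16] studied (1.2) under Kummer's nonsingularity condition [11], which for (1.3) amounts to strong regularity. They proved that the solution inherits semismoothness from the projector. They also gave a positive definiteness condition that implies Kummer's condition over cone reducible sets, and asked how it could be relaxed. Their motivation for studying the Moreau-Yosida regularization was the convergence of Newton's method.

The standard convergence theorems do not bound the cost of solving a strongly regular equation. Each step of Josephy's method [9], or of the nonmonotone proximal point method [20], solves another generalized equation. The semismooth Newton method [22] converges in a neighborhood whose size is not controlled by the Lipschitz modulus of the solution. Global rates are known under additional structure, such as a weakened form of monotonicity [4], smoothness of the whole equation [1], or an underlying minimization problem [2]. With no regularity at all, the query complexity is exponential in the dimension [8].

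We show that Lipschitz stability is enough. Our tool is the function

$$\theta_q(x):=\hat f_2\Big(x+\frac w2\Big)-\hat f_1(x+w)+\frac14\|w\|^2,\qquad w:=q-F(x).\tag{1.4}$$

This is the D-gap function of Peng [19] and Yamashita, Taji and Fukushima [26]; see [25] for general $f$. It is continuously differentiable, nonnegative, and vanishes exactly at the solutions of (1.1). Its gradient is the difference of two values of the *adjoint* operator $JF(x)^*+\partial f$. Hence $\theta_q$ has no spurious stationary points if the adjoint equation is stable. Our main theorem says that stability of the adjoint equation is equivalent to stability of the original one, for every $f$ and with the same modulus. No polyhedrality, cone reducibility or semismoothness is needed.

Section 2 proves this theorem and gives versions for Hölder stability and for Hilbert spaces. Section 3 characterizes strong regularity of (1.1) and (1.2) by a gradient inequality for $\theta_q$. Section 4 derives dimension-free complexity bounds, which are global for affine $F$ with a globally Lipschitz solution mapping, and semilocal when $JF$ is Lipschitz. Section 5 lists what remains open.

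## 2 Lipschitz Homeomorphisms and Their Adjoints

Let $\Gamma:=\{(y,v)\mid v\in\partial f(y)\}$. The mapping $z\mapsto(P(z),z-P(z))$ is a bijection of $X$ onto $\Gamma$, with inverse $(y,v)\mapsto y+v$. By monotonicity of $\partial f$,

$$\|y-y'\|^2+\|v-v'\|^2\le\|(y+v)-(y'+v')\|^2\qquad\forall\,(y,v),(y',v')\in\Gamma.\tag{2.1}$$

For $\bar z\in X$ and $0<\rho\le\infty$, put $\Gamma(\bar z,\rho):=\{(y,v)\in\Gamma\mid\|y+v-\bar z\|<\rho\}$.

**Definition 2.1.** *Let $\kappa>0$. A linear mapping $M:X\to X$ is $(\kappa,\rho)$-regular at $\bar z$ if*

$$\|y-y'\|\le\kappa\|M(y-y')+v-v'\|\qquad\forall\,(y,v),(y',v')\in\Gamma(\bar z,\rho).\tag{2.2}$$

*It is regular at $\bar z$ if (2.2) holds for some $\kappa$ and $\rho$, and the infimum of such $\kappa$ is its modulus at $\bar z$. If $\rho=\infty$, we call $M$ globally regular with constant $\kappa$.*

The normal map of $M$ is

$$\Psi_M(z):=z+NP(z),\qquad N:=M-I,$$

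so that $\Psi_M(y+v)=My+v$ on $\Gamma$. Inequality (2.2) gives $\|z-z'\|\le(1+\kappa\|N\|)\|\Psi_M(z)-\Psi_M(z')\|$ near $\bar z$. By Kummer's inverse function theorem [11], such a lower bound holds exactly when $\Psi_M$ is a locally Lipschitz homeomorphism near $\bar z$. Conversely, by (2.1), the lower bound implies regularity. Thus regularity at $\bar z$ is strong regularity of $q\in Mx+\partial f(x)$ at $x=P(\bar z)$, $q=\Psi_M(\bar z)$.

Dividing $M$, $f$ and $q$ by $\ell>0$ preserves regularity at the corresponding point of the graph and multiplies $\kappa$ by $\ell$. The normalization $\|M\|\le1$ used below is therefore no restriction.

Write $r_q(x):=\|H(x,q)\|$. Since $P$ and $I-P$ are nonexpansive,

$$|r_q(x)-r_{q'}(x')|\le\|x-x'\|+\|F(x)-F(x')\|+\|q-q'\|.\tag{2.3}$$

Parts (ii) and (iii) of the next lemma are known in equivalent forms [19, 25, 26]. We include the short proof.

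**Lemma 2.1.** *Let $x,q\in X$, $w:=q-F(x)$ and $r:=r_q(x)$. For $c=1,2$ put*

$$y_c:=P_c(x+w/c),\qquad v_c:=w+c(x-y_c),$$

*and let $\Delta y:=y_2-y_1$, $\Delta v:=v_2-v_1$. Then*

*(i) $(y_c,v_c)\in\Gamma$ and $x-y_1=2\Delta y+\Delta v$, and each of $2\|\Delta y\|$, $\|\Delta v\|$, $\|\Delta y+\Delta v\|$ is at most $r$;*

*(ii) $r^2/4\le\theta_q(x)\le r^2/2$;*

*(iii) $\nabla\theta_q(x)=JF(x)^*\Delta y+\Delta v$; and*

*(iv) if $\|JF\|\le1$ and $JF$ is $\Lambda$-Lipschitz on the segment $[x,x+h]$, then*

$$\theta_q(x+h)\le\theta_q(x)+\langle\nabla\theta_q(x),h\rangle+\Big(\frac52+\frac{\Lambda r}4\Big)\|h\|^2.$$

**Proof.** (i) We have $v_c=\nabla\hat f_c(x+w/c)\in\partial f(y_c)$. The identity follows from $cy_c+v_c=cx+w$. The bounds follow from $r=\|x-y_1\|$ and $\langle\Delta y,\Delta v\rangle\ge0$.

(ii) The function

$$m_c(y):=f(y)-\langle w,y-x\rangle+\frac c2\|y-x\|^2\tag{2.4}$$

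is $c$-strongly convex with minimizer $y_c$, and $\theta_q(x)=m_2(y_2)-m_1(y_1)$. Hence $\theta_q(x)\le m_2(y_1)-m_1(y_1)=r^2/2$. Also,

$$\theta_q(x)=m_1(y_2)-m_1(y_1)+\tfrac12\|y_2-x\|^2\ge\tfrac12\|y_2-y_1\|^2+\tfrac12\|y_2-x\|^2\ge r^2/4.$$

(iii) Let $\Theta(x,w)$ be the expression in (1.4), with $x$ and $w$ treated as independent variables. Then $\nabla_x\Theta=\Delta v$ and $\nabla_w\Theta=v_2/2-v_1+w/2=-\Delta y$. Now apply the chain rule.

(iv) Since $\nabla\hat f_2$ is 2-Lipschitz and $\hat f_1$ is convex,

$$\Theta(x+h,w+k)\le\Theta(x,w)+\langle\Delta v,h\rangle-\langle\Delta y,k\rangle+\|h+k/2\|^2+\|k\|^2/4.$$

Take $k:=F(x)-F(x+h)$ and use $\|k\|\le\|h\|$, $\|k+JF(x)h\|\le\Lambda\|h\|^2/2$ and $\|\Delta y\|\le r/2$. $\square$

The next lemma combines two facts. A gradient inequality makes the gradient flow a continuous retraction onto the zero set; this idea is due to Łojasiewicz (see [12], and [21] for the exponent $\alpha=1$ below). On the other hand, almost every fiber of a Lipschitz mapping of $X$ into itself is countable. Together they force local uniqueness.

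**Lemma 2.2.** *Let $F=A$ be linear, and let $Z(q)$ be the solution set of (1.1). Let $\alpha\in(1/2,1]$, $\sigma>0$ and $0<\rho\le\infty$. Suppose that*

$$r_q(x)\le\sigma\|\nabla\theta_q(x)\|^\alpha\qquad\text{whenever }3\|x\|+\|q\|<\rho.\tag{2.5}$$

*Put $\beta:=2-1/\alpha$, $\Phi_q(x):=\beta^{-1}\sigma^{1/\alpha}(2\theta_q(x))^{\beta/2}$, and*

$$\Omega:=\{(x,q)\mid3\|x\|+3\Phi_q(x)+\|q\|<\rho\},\qquad\Omega_q:=\{x\mid(x,q)\in\Omega\}.$$

*Then there is a continuous mapping $R:\Omega\to X$ such that*

*(i) $R(x,q)\in Z(q)$ and $\|R(x,q)-x\|\le\Phi_q(x)\le\beta^{-1}\sigma^{1/\alpha}r_q(x)^\beta$;*

*(ii) $x$ and $R(x,q)$ lie in a compact connected subset of $\Omega_q$; and*

*(iii) $R(\cdot,q)$ is constant on every connected subset of $\Omega_q$.*

**Proof.** The vector field $\nabla\theta_q(x)$ is globally Lipschitz in $(x,q)$. Hence the solution of

$$\dot\xi=-\nabla\theta_q(\xi),\qquad\xi(0)=x,$$

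exists for all $t\ge0$ and depends continuously on $(x,q)$. Zeros of $\theta_q$ are equilibria, so either $\xi$ is constant with $\theta_q(\xi)=0$, or $u(t):=2\theta_q(\xi(t))$ is always positive.

Let $(x,q)\in\Omega$ and consider the second case. While $\xi(t)\in\Omega_q$, (2.5) and Lemma 2.1(ii) give $\|\dot\xi\|\ge(\sqrt u/\sigma)^{1/\alpha}$. Therefore

$$\frac d{dt}\Phi_q(\xi)=-\Big(\frac\sigma{\sqrt u}\Big)^{1/\alpha}\|\dot\xi\|^2\le-\|\dot\xi\|,\qquad\dot u\le-2\sigma^{-2/\alpha}u^{1/\alpha}.\tag{2.6}$$

By the first inequality, $\|\xi\|+\Phi_q(\xi)$ does not increase. So the trajectory never leaves $\Omega_q$, and its length after time $t$ is at most $\Phi_q(\xi(t))$. By the second inequality, this bound tends to zero, locally uniformly in $(x,q)$. Thus $R(x,q):=\lim_{t\to\infty}\xi(t)$ exists, is continuous, and satisfies (i). The closure of the trajectory is the set required in (ii).

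For (iii), note that $Z(q)=P(\Psi_A^{-1}(q))$. By the area formula [6, Section 3.3], for every ball $B$,

$$\int_X\#\big(B\cap\Psi_A^{-1}(q)\big)\,dq=\int_B|\det J\Psi_A(z)|\,dz<\infty.$$

Hence $Z(q)$ is countable for a dense set of $q$. Take open balls $B,B'$ with $B\times B'\subseteq\Omega$. If $q\in B'$ and $Z(q)$ is countable, then $R(B,q)$ is connected and countable, so it is a single point. By continuity, $R(\cdot,q)$ is constant on $B$ for every $q\in B'$. Since $\Omega$ is open, $R(\cdot,q)$ is locally constant on $\Omega_q$, which proves (iii). $\square$

We can now prove the main theorem.

**Theorem 2.1.** *Let $\|M\|\le1$ and $\sigma:=1+3\kappa$. If $M$ is $(\kappa,\rho)$-regular at $\bar z$, then $M^*$ is $(\kappa,\rho/(20\sigma))$-regular at $\bar z$.*

**Proof.** Let $(\bar x,\bar v)\in\Gamma$ correspond to $\bar z$. Replacing $f$ by $f(\bar x+\cdot)-\langle\bar v,\cdot\rangle$, we may assume $\bar x=\bar v=0$. Let $\theta_q$, $r_q$ and $Z(q)$ refer to the adjoint equation $q\in M^*x+\partial f(x)$.

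*Step 1: a gradient inequality.* Let $3\|x\|+\|q\|<\rho$. In the notation of Lemma 2.1,

$$\|y_1+v_1\|=\|x+w\|<\rho,\qquad\|y_2+v_2\|\le\|2y_2+v_2\|=\|2x+w\|<\rho,$$

where we used $\langle y_2,v_2\rangle\ge0$. The gradient $g:=\nabla\theta_q(x)$ equals $M\Delta y+\Delta v$. So (2.2) gives $\|\Delta y\|\le\kappa\|g\|$, and

$$r_q(x)=\|g+(2I-M)\Delta y\|\le\sigma\|g\|.\tag{2.7}$$

Thus Lemma 2.2 applies with $A=M^*$ and $\alpha=\beta=1$.

*Step 2: a Lipschitz solution.* Let $B$ be the open ball about $0$ of radius $\rho/(13\sigma)$. By (2.3), $r_q(x)\le2\|x\|+\|q\|$, and hence $B\times B\subseteq\Omega$. Put $s(q):=R(0,q)\in Z(q)$ for $q\in B$. By Lemma 2.2(i) and (iii),

$$y\in B\cap Z(q)\ \Longrightarrow\ y=R(y,q)=s(q).\tag{2.8}$$

Fix $q\in B$, and let $C$ be a compact connected subset of $\Omega_q$ containing $0$ and $s(q)$. For $q'$ close to $q$ we still have $C\subseteq\Omega_{q'}$. Then $s(q')=R(s(q),q')$, and so

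$$\|s(q')-s(q)\|\le\sigma r_{q'}(s(q))\le\sigma\|q'-q\|.$$

Since this holds at every point $q$ of the convex set $B$, the mapping $s$ is $\sigma$-Lipschitz on $B$.

*Step 3: the constant is $\kappa$.* Put $\zeta(q):=q-N^*s(q)$. Then $P(\zeta(q))=s(q)$ and $\Psi_{M^*}(\zeta(q))=q$. Also $\|\zeta(q)\|<\rho$, because $(s(q),q)\in\Omega$.

The Lipschitz mapping $\Psi_{M^*}$ sends the null set where $P$ is not differentiable to a null set. Hence, for almost every $q\in B$, both $W:=Js(q)$ and $V:=JP(\zeta(q))$ exist. Since $P=I-\nabla\hat f_1$ is a gradient, $V$ is self-adjoint (compare [16, Lemma 3.1]). Differentiating $s=P\circ\zeta$ gives $(I+VN^*)W=V$, that is,

$$W^*(I+NV)=V.$$

Differentiating (2.2) at $\zeta(q)$ gives

$$\|Vh\|\le\kappa\|(I+NV)h\|\qquad\forall\,h\in X.\tag{2.9}$$

If $(I+NV)h=0$, then $Vh=0$ and so $h=0$. Thus $I+NV$ is invertible, and the last two displays yield $\|W\|=\|W^*\|\le\kappa$. Consequently $s$ is $\kappa$-Lipschitz on $B$.

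Finally, let $(y,v)\in\Gamma(0,\rho/(20\sigma))$. By (2.1) and $\sqrt2/20<1/13$, both $y$ and $M^*y+v$ lie in $B$. By (2.8), $y=s(M^*y+v)$. The assertion follows. $\square$

**Corollary 2.1.** *Let $M:X\to X$ be any linear mapping.*

*(i) $\Psi_M$ is a locally Lipschitz homeomorphism near $\bar z$ if and only if $\Psi_{M^*}$ is. In that case $M$ and $M^*$ have the same modulus at $\bar z$.*

*(ii) $(M+\partial f)^{-1}$ is single valued and $\kappa$-Lipschitz on $X$ if and only if $(M^*+\partial f)^{-1}$ is. Both properties are equivalent to global regularity of $M$ with constant $\kappa$.*

**Proof.** After scaling, apply Theorem 2.1 to $M$ and to $M^*$. When $\rho=\infty$, the mapping $s$ in its proof supplies a solution for every $q$. $\square$

When $f$ is the indicator function of the nonnegative orthant, Corollary 2.1 contains the fact that the transpose of a P-matrix is a P-matrix. For polyhedral sets, the equivalence follows from Robinson's determinantal criterion [24]. Characterizations of strong regularity through the Aubin property are available for polyhedral sets [5], cone reducible sets [15] and definable functions [18]. We know of no earlier comparison of $M$ with $M^*$ that holds for all convex functions.

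The subdifferential cannot be replaced by an arbitrary maximal monotone operator. If $Q$ is the rotation of $\mathbb R^2$ by a right angle, then $Q+Q$ is invertible while $Q^*+Q=0$.

A quantitative form of stability is also essential. On the Hölder scale the exact threshold is $1/2$.

**Theorem 2.2.** *Let $1/2<\alpha\le1$. Suppose that*

$$\|y-y'\|\le\kappa\|M(y-y')+v-v'\|^\alpha$$

*for all points of $\Gamma$ near $(\bar x,\bar v)\in\Gamma$. Then, for some $\kappa'$ and all points of $\Gamma$ near $(\bar x,\bar v)$,*

$$\|y-y'\|\le\kappa'\|M^*(y-y')+v-v'\|^{2-1/\alpha}.$$

*For $\alpha=1/2$, the adjoint equation may have nonisolated solutions.*

**Proof.** Scale and translate as before. Near the origin $g$ is bounded, so Step 1 above gives (2.5) for some $\sigma$ and $\rho$. The set $\Omega$ contains $B\times B$ for a small ball $B$ about $0$. Let $(y,v),(y',v')\in\Gamma$ be small, and put $q:=M^*y+v$, $q':=M^*y'+v'$. Then $y'=R(y',q')=R(y,q')$ and $r_{q'}(y)\le\|q-q'\|$. Lemma 2.2(i) gives the estimate.

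For the last assertion, let

$$f(s,t):=st|t|+\tfrac12(s^2+t^2)\quad\text{on }[-1/4,1/4]^2,$$

and $f:=+\infty$ elsewhere. Inside the square $\nabla f$ is Lipschitz, and the Hessian is almost everywhere diagonally dominant with positive diagonal. So $f$ is convex. With $M(s,t):=(-s,s-t)$, we have near the origin

$$(M+\nabla f)(s,t)=(t|t|,\ s+2s|t|),\qquad(M^*+\nabla f)(s,t)=(t+t|t|,\ 2s|t|).$$

The first mapping has an inverse that is Hölder continuous with exponent $1/2$. The second vanishes on the line $t=0$. $\square$

In Lemmas 2.1 and 2.2, finite dimensionality was used only to find a dense set of $q$ with $Z(q)$ countable. This leads to the following result, which is the only one in the paper where $X$ may be infinite dimensional.

**Theorem 2.3.** *Let $X$ be a real Hilbert space and $M$ a bounded linear operator such that $M^*$ is globally regular.*

*(i) The equation $q\in Mx+\partial f(x)$ has a solution for every $q$.*

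*(ii) If it has at most one solution for every $q$, then $(M+\partial f)^{-1}$ and $(M^*+\partial f)^{-1}$ are single valued and Lipschitz on $X$.*

*(iii) The uniqueness hypothesis in (ii) holds whenever $M$ is the sum of a coercive operator and a compact operator.*

**Proof.** Scale so that $\|M\|\le1$. As in (2.7), condition (2.5) holds with $A=M$, $\alpha=1$ and $\rho=\infty$. Lemma 2.2(i) proves (i).

Under uniqueness, write $S(q)$ for the solution. Then $S(q')=R(S(q),q')$, so $\|S(q')-S(q)\|\le\sigma\|q'-q\|$. Thus $M$ is globally regular, and (i) applied to $M^*$ completes (ii).

In case (iii) we can write $M=C-L$, with $C$ coercive and $L$ of finite rank. Let $E$ be the range of $L$. Both $C$ and $C^*$ are globally regular, so $T:=(C+\partial f)^{-1}$ is single valued and Lipschitz by (ii). Fix $q\in X$. If $e\in E$ and $x\in Z(q+e)$, then $x=T(q+\xi)$, where $\xi:=e+Lx\in E$ solves

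$$\xi-LT(q+\xi)=e.$$

By the area formula in $E$, this equation has countably many solutions for almost every $e$. So $Z(\cdot)$ is countable on a dense subset of $X$, and Lemma 2.2(iii) holds. The mapping $R(\cdot,q)$ is then constant and fixes every point of $Z(q)$, which gives uniqueness. $\square$

For $f=0$, part (ii) is the sufficiency half of the Banach-Nečas-Babuška theorem in Hilbert space [3]. For coercive $M$ it is the theorem of Lions and Stampacchia [14].

## 3 A Characterization of Strongly Regular Generalized Equations

We return to finite dimensions and to nonlinear $F$. Let $\bar x$ solve (1.1) for $q=0$, and put

$$\bar v:=-F(\bar x),\qquad\bar z:=\bar x+\bar v,\qquad M:=JF(\bar x).$$

The strict derivative $D_*H(\bar x,0)(h,0)$ is the set of limits of $(H(x^k+t_kh,q^k)-H(x^k,q^k))/t_k$ as $x^k\to\bar x$, $q^k\to0$ and $t_k\downarrow0$. The equivalence of (i) and (ii) below is standard. The new conditions are (iii) and (iv).

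**Theorem 3.1.** *The following statements are equivalent:*

*(i) $\bar x$ is strongly regular, that is, $M$ is regular at $\bar z$;*

*(ii) $0\in D_*H(\bar x,0)(h,0)$ implies $h=0$;*

*(iii) $M^*$ is regular at $\bar z$; and*

*(iv) there is $\mu>0$ such that*

$$\|\nabla\theta_q(x)\|^2\ge\mu\,\theta_q(x)\qquad\text{for all }(x,q)\text{ near }(\bar x,0).\tag{3.1}$$

**Proof.** By compactness of the unit sphere, (ii) means that for some $C$,

$$\|x-x'\|\le C\|H(x,q)-H(x',q)\|\qquad\text{for }x,x'\text{ near }\bar x\text{ and }q\text{ near }0.\tag{3.2}$$

Assume (i). Put $y:=x-H(x,q)$ and $v:=q-F(x)+H(x,q)$, define $(y',v')$ likewise from $x'$, and let $d:=H(x,q)-H(x',q)$. Both pairs lie in $\Gamma$ near $(\bar x,\bar v)$, and

$$y-y'=x-x'-d,\qquad M(y-y')+v-v'=(I-M)d+o(\|x-x'\|).$$

So (2.2) gives (3.2).

Conversely, assume (3.2). Take $(y,v),(y',v')\in\Gamma$ near $(\bar x,\bar v)$, and put $q:=F(y)+v$, $q':=F(y')+v'$. Then $H(y,q)=0$ and $\|H(y',q)\|\le\|q-q'\|$. Hence

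$$\|y-y'\|\le C\|M(y-y')+v-v'\|+o(\|y-y'\|),$$

which gives (i).

Statements (i) and (iii) are equivalent by Corollary 2.1.

Assume (iii), with constant $\kappa$. For $(x,q)$ near $(\bar x,0)$, the points $(y_c,v_c)$ of Lemma 2.1 are near $(\bar x,\bar v)$, and $\|JF(x)-M\|\le1/(2\kappa)$. Hence $\|\Delta y\|\le2\kappa\|\nabla\theta_q(x)\|$. Since

$$r_q(x)=\|\nabla\theta_q(x)+(2I-JF(x)^*)\Delta y\|,$$

Lemma 2.1(ii) gives (3.1).

Finally, assume (iv). Given any $(y_1,v_1),(y_2,v_2)\in\Gamma$ near $(\bar x,\bar v)$, define

$$x:=2y_2+v_2-y_1-v_1,\qquad w:=y_1+v_1-x,\qquad q:=w+F(x).\tag{3.3}$$

Then $(x,q)$ is near $(\bar x,0)$, and $cy_c+v_c=cx+w$ for $c=1,2$. So the given points are exactly those of Lemma 2.1, and

$$\|JF(x)^*\Delta y+\Delta v\|^2\ge\mu\theta_q(x)\ge\mu r_q(x)^2/4\ge\mu\|\Delta y\|^2.$$

Continuity of $JF$ gives (iii). $\square$

Stationary points of the D-gap function were known to be solutions when $JF$ is positive definite [26], or when it is a P-matrix and the feasible set is a box [10]; see also [7, Section 10.3]. Sufficient conditions for a gradient inequality in nonmonotone problems are given in [13]. Theorem 3.1 identifies the exact condition for an inequality that persists under changes of $q$.

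We now specialize to (1.2). Let $Y$ be a finite dimensional space, $F_0:X\to X$ continuously differentiable, $G:X\to Y$ twice continuously differentiable, and $K\subseteq Y$ any nonempty closed convex set. Write $\Pi_K$ for the metric projector and $d_K$ for the distance to $K$.

**Corollary 3.1.** *Let $(\bar x,\bar\lambda)$ solve (1.2) for $(a,b)=0$. Kummer's condition in the variables $(x,\lambda)$ holds at $(\bar x,\bar\lambda,0,0)$ for the mapping*

$$(x,\lambda,a,b)\mapsto\begin{bmatrix}F_0(x)+JG(x)^*\lambda-a\\G(x)+b-\Pi_K(G(x)+b+\lambda)\end{bmatrix}$$

*if and only if the continuously differentiable functions*

$$\theta_{a,b}(x,\lambda)=\tfrac14\|F_0(x)+JG(x)^*\lambda-a\|^2+\tfrac12\|\lambda\|^2+\tfrac12d_K^2(G(x)+b+\lambda)-\tfrac14d_K^2(G(x)+b+2\lambda)$$

*satisfy $\|\nabla\theta_{a,b}\|^2\ge\mu\theta_{a,b}$ near $(\bar x,\bar\lambda,0,0)$ for some $\mu>0$.*

**Proof.** Apply Theorem 3.1 on $X\times Y$ with $F(x,\lambda):=(F_0(x)+JG(x)^*\lambda,-G(x))$ and $f(x,\lambda):=\sup_{k\in K}\langle k,\lambda\rangle$. Here

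$$\hat f_c(x,\lambda)=\frac c2\|\lambda\|^2-\frac1{2c}d_K^2(c\lambda).$$

Substitution in (1.4) gives $\theta_{a,b}$. Substitution in (1.3) gives the displayed mapping, up to the sign of its second block. $\square$

For the canonical parameters $(a,b)$, this replaces the sufficient condition of [16, Proposition 3.2] by a necessary and sufficient one. It is not a test on derivatives at a single point, but it is the property that an algorithm needs, as we show next.

## 4 Complexity of the Moreau-Yosida Gradient Method

Consider the iteration

$$x^{k+1}:=x^k-\tfrac15\nabla\theta_q(x^k).\tag{4.1}$$

By Lemma 2.1(iii), a step uses one evaluation each of $F$, $P_1$ and $P_2$, and one product with $JF(x^k)^*$. For a variational inequality, $P_1$ and $P_2$ are both the projector onto the feasible set.

**Theorem 4.1.** *Let $F=M$ be linear with $\|M\|\le1$. Suppose that $S:=(M+\partial f)^{-1}$ is single valued and $\kappa$-Lipschitz on $X$, and put $\sigma:=1+3\kappa$. Then, for all $q$ and $x^0$, the iterates (4.1) satisfy*

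$$r_q(x^k)\le\sqrt2\,e^{-k/(10\sigma^2)}\,r_q(x^0),\qquad\|x^k-S(q)\|\le\sigma\,r_q(x^k).$$

**Proof.** By Theorem 2.1, $M^*$ is globally regular with constant $\kappa$. As in (2.7), $r_q\le\sigma\|\nabla\theta_q\|$ on $X$. Lemma 2.1(ii) and (iv) give

$$\theta_q(x^{k+1})\le\theta_q(x^k)-\tfrac1{10}\|\nabla\theta_q(x^k)\|^2\le\Big(1-\frac1{5\sigma^2}\Big)\theta_q(x^k).$$

Another use of Lemma 2.1(ii) yields the first estimate. For any $x$ we have $My_1+v_1=q+(I-M)(x-y_1)$. Hence $\|y_1-S(q)\|\le2\kappa r_q(x)$, which yields the second. $\square$

For general $M$, scaling the equation gives the bound $O((1+\kappa\|M\|)^2\log(2/\varepsilon))$ of the abstract. The iteration does not use the value of $\kappa$.

For nonlinear $F$ we move the right hand side along a segment. The case $\rho=\infty$ of the next theorem is a global result, in which a starting point of $\Gamma$ is obtained from one evaluation of $P$.

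**Theorem 4.2.** *Let $(x_0,v_0)\in\Gamma$, $z_0:=x_0+v_0$, $q_0:=F(x_0)+v_0$ and $0<\rho\le\infty$. Suppose that $\|JF\|\le1$ and $JF$ is $\Lambda$-Lipschitz on the open ball of radius $\rho$ about $x_0$, and that*

$$\|y-y'\|\le\kappa\|F(y)+v-F(y')-v'\|\qquad\forall\,(y,v),(y',v')\in\Gamma(z_0,\rho).\tag{4.2}$$

*Put $\tau:=1+6\kappa$, and let $q$ satisfy $0<D:=\|q-q_0\|\le\rho/(70\tau)$. Define*

$$\nu:=\max\{1,\lceil24\Lambda\tau^2D\rceil\},\qquad q_j:=q_0+\frac j\nu(q-q_0).$$

*Starting from $x_0$, take $\lceil13\tau^2\rceil$ steps (4.1) for each of $q_1,\dots,q_{\nu-1}$ in turn, and then iterate with $q$. The iterates converge to the unique $x^*$ with $(x^*,q-F(x^*))\in\Gamma(z_0,\rho)$. For $0<\varepsilon\le D$, they are within $\varepsilon$ of $x^*$ after at most*

$$336\,\Lambda\tau^4D+\lceil12\tau^2\ln(3\tau D/\varepsilon)\rceil$$

*steps in total.*

**Proof.** Put $\eta:=D/\nu$, so that $\eta\le D$ and $24\Lambda\tau^2\eta\le1$. Call a pair $(x,p)$ admissible if

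$$\|p-q_0\|\le D,\qquad r:=r_p(x)\le3\eta,\qquad\|z-z_0\|\le9\tau D,\quad\text{where }z:=x+p-F(x).$$

We first analyze one step from an admissible pair, using the notation of Lemma 2.1 with $p$ in place of $q$.

Since $z=y_1+v_1$, we have $\|y_1-x_0\|\le9\tau D$ and $\|x-x_0\|\le12\tau D$. The point

$$F(y_1)+v_1=p+(x-y_1)+F(y_1)-F(x)\tag{4.3}$$

is within $2r$ of $p$, and so within $7D$ of $q_0$. By (4.2), $\|y_1-x_0\|\le7\kappa D$, and then $\|v_1-v_0\|\le7(1+\kappa)D$. Thus in fact

$$\|z-z_0\|\le7\tau D.\tag{4.4}$$

Suppose $r>0$. By (4.4), $\Gamma(z,21\tau r)\subseteq\Gamma(z_0,\rho)$. Each $(y,v)$ in the smaller set satisfies $\|y-x\|\le22\tau r\le66\tau\eta$. On segments between such points $y$, therefore, $JF$ differs from $JF(x)$ by at most

$$66\Lambda\tau\eta\le\frac3\tau\le\frac1{2\kappa}.$$

It follows from (4.2) that $JF(x)$ is $(2\kappa,21\tau r)$-regular at $z$. By Theorem 2.1, $JF(x)^*$ is $(2\kappa,21r/20)$-regular at $z$. Since $\|\Delta y+\Delta v\|\le r$, this applies to the two points $(y_c,v_c)$. With $g:=\nabla\theta_p(x)$, we obtain $\|\Delta y\|\le2\kappa\|g\|$ and hence $r\le\tau\|g\|$. The last inequality is trivial if $r=0$.

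The step $h:=-g/5$ has length at most $3r/10\le D$. So $[x,x+h]$ lies in the given ball, and the step moves $z$ by at most $2D$. Since $\Lambda r\le1/8$, Lemma 2.1 gives

$$\theta_p(x+h)\le\theta_p(x)-\tfrac1{12}\|g\|^2\le\Big(1-\frac1{6\tau^2}\Big)\theta_p(x).\tag{4.5}$$

Now suppose that a stage begins at an admissible pair with residual at most $2\eta$. By induction using (4.4) and (4.5), all its iterates are admissible, and after $k$ steps the residual is at most $2\sqrt2\,\eta\,e^{-k/(12\tau^2)}$. For $k\ge13\tau^2$ this is at most $\eta$. Passing from $q_j$ to $q_{j+1}$ changes the residual and $z$ by at most $\eta$ each. So the next stage also begins at an admissible pair with residual at most $2\eta$. The first stage does too, because $r_{q_0}(x_0)=0$.

In the last stage the step lengths are summable. The limit $x^*$ solves (1.1), and $(x^*,q-F(x^*))\in\Gamma(z_0,\rho)$. It is unique by (4.2). By (4.2) and (4.3), the $k$th iterate of this stage satisfies

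$$\|x^k-x^*\|\le(1+2\kappa)r_q(x^k)\le3\tau De^{-k/(12\tau^2)}.$$

The earlier stages use at most $14\tau^2(\nu-1)\le336\Lambda\tau^4D$ steps. $\square$

Semismoothness has played no part so far. When it is present, it accelerates the final phase without affecting the global bound. As in [16], $P$ is G-semismooth (strongly G-semismooth) at $z^*$ if

$$P(z)-P(z^*)-V(z-z^*)=o(\|z-z^*\|)\quad\big(=O(\|z-z^*\|^2)\big)$$

as $z\to z^*$, for all $V$ in Clarke's generalized Jacobian of $P$ at $z$. A sufficient condition in terms of the projector onto the epigraph of $f$ is given in [16, Theorem 4.1]. Let $\partial_BP(z)$ be the set of limits of derivatives of $P$ at points tending to $z$.

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, choose $V_k\in\partial_BP(q-Nx^k)$ and put*

$$\tilde x^k:=x^k-(I+V_kN)^{-1}H(x^k,q).$$

*Let $x^{k+1}$ be whichever of $\tilde x^k$ and the point (4.1) has the smaller value of $\theta_q$. This method is well defined and satisfies the bounds of Theorem 4.1. If $P$ is G-semismooth (strongly G-semismooth) at $z^*:=q-NS(q)$, it converges Q-superlinearly (Q-quadratically).*

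**Proof.** Inequality (2.9) holds wherever $P$ is differentiable and passes to limits. Hence

$$(I+V_kN)^{-1}=I-V_k(I+NV_k)^{-1}N$$

exists and has norm at most $1+2\kappa$. The decrease of $\theta_q$ is at least that in Theorem 4.1. With $x^*:=S(q)$ and $z^k:=q-Nx^k$, we have

$$(I+V_kN)(\tilde x^k-x^*)=P(z^k)-P(z^*)-V_k(z^k-z^*).$$

Finally, $\|x^{k+1}-x^*\|\le\sigma r_q(x^{k+1})\le\sqrt2\,\sigma r_q(\tilde x^k)\le2\sqrt2\,\sigma\|\tilde x^k-x^*\|$. $\square$

Our last result concerns critical points of arbitrary Morse index. Gradient descent on $\|\nabla\psi\|^2$, as analyzed in [1], requires a Lipschitz Hessian. Here the Hessian may be discontinuous and is never evaluated.

**Corollary 4.2.** *Let $\psi:X\to\mathbb R$ be differentiable with*

$$\kappa^{-1}\|x-x'\|\le\|\nabla\psi(x)-\nabla\psi(x')\|\le\|x-x'\|\qquad\forall\,x,x'\in X.$$

*Then a deterministic method, given $\kappa$, reduces the distance to the unique critical point of $\psi$ by a factor $\varepsilon\in(0,1)$ using $O(\kappa^2\log(2\kappa)\log(2\kappa/\varepsilon))$ evaluations of $\nabla\psi$. The implied constant is absolute.*

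**Proof.** Take $f:=\psi+\frac12\|\cdot\|^2$, $M:=-I$ and $q:=0$. By Corollary 2.1(ii), Theorem 4.1 applies. Here $g:=\nabla\theta_0(x)=x+2y_1-3y_2$.

The function $m_c$ in (2.4) is $c$-strongly convex with a $(c+2)$-Lipschitz gradient. So a gradient step on $m_c$ with step size $1/(c+1)$ at least halves the distance to $y_c$. By Lemma 2.1(i), $\|x-y_c\|\le r_0(x)\le\sigma\|g\|$. Starting from $x$ and taking $\lceil\log_2(10\sigma)\rceil$ such steps for each $c$, we therefore obtain $\hat g$ with $\|\hat g-g\|\le\|g\|/2$. By Lemma 2.1(iv),

$$\theta_0(x-\hat g/5)\le\theta_0(x)-\tfrac1{10}\|g\|^2+\tfrac1{10}\|\hat g-g\|^2\le\Big(1-\frac3{20\sigma^2}\Big)\theta_0(x).$$

The conclusion follows from Lemma 2.1(ii) and the bounds $\|x-S(0)\|/\sigma\le r_0(x)\le2\|x-S(0)\|$. $\square$

## 5 Conclusions

For an arbitrary lower semicontinuous proper convex function in finite dimensions, we proved that strong regularity and its modulus are unchanged when the linear part of a generalized equation is replaced by its adjoint. It follows that Kummer's condition under canonical perturbations is equivalent to a uniform Polyak-Łojasiewicz inequality for the D-gap function. An affine equation with a globally Lipschitz solution mapping can therefore be solved in a number of proximal steps that is independent of the dimension. For nonlinear data with a Lipschitz derivative, the same is true semilocally.

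Three questions remain. First, the bound in Theorem 4.1 is quadratic in $\kappa$, whereas the lower bound inherited from linear equations [17] is linear, and we do not know the optimal exponent. Second, $\kappa$ can be exponential in the bit length of the data, so our results do not settle whether P-matrix complementarity problems can be solved in polynomial time. Third, we do not know whether Lipschitz invertibility of $M+\partial f$ implies that of $M^*+\partial f$ in a Hilbert space when $M$ is not a compact perturbation of a coercive operator.
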